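# Sufficient stochastic maximum principle under concavity on average for jump-diffusions with fast semi-Markov switching, with applications to financial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow-type maximum principles for regime-switching systems require the maximized Hamiltonian to be concave in every regime. We consider a semi-Markov modulated jump-diffusion with finite mean holding times and a concave terminal reward. We show that concavity on average over the regimes, with some uniform regularity, gives exact global optimality under three provisos: the switching is fast enough, the maximum of the Hamiltonian is strong in a quadratic sense, and the convexity in each regime is below a Hardy constant of its holding time. The control may enter the drift, the diffusion and the jumps, and the noise may degenerate. The concave theorem is a special case, in which the provisos are void. The Hardy threshold is sharp for every holding time law with finite mean. It is infinite exactly when the tail is rapidly varying. For Pareto holding times and drift control it is given by a zero of a Bessel function. We give two applications.

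## 1 Introduction

A control is called extremal if it maximizes the Hamiltonian along its own state and adjoint processes. A sufficient maximum principle says when an extremal is optimal. The usual answer, due to Arrow, is that the terminal reward and the maximized Hamiltonian should be concave in the state. In a switching model, a single regime with increasing returns defeats this test, however briefly it is visited. This article asks when it is enough to have concavity after averaging over the regimes.

Framstad, Øksendal and Sulem [7] proved the concave theorem for jump-diffusions. Donnelly [6] and Zhang, Elliott and Siu [17] treated Markov switching. Deshpande [3, Theorem 4.1] treated semi-Markov switching, and this is the theorem we extend. The nonsmooth version of Li and Zheng [10] and the infinite horizon version of Ding et al. [4] also use concavity regime by regime. Dong, Song and Tang [5] recently proved a necessary principle for semi-Markov switching.

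Other tests do without concavity. Ma, Meng and Tang [11, Corollary 7.2] require a maximum condition at every state, not only along the trajectory. Zeidan [15] obtains local optimality in deterministic problems from a Jacobi-type condition. For linear-quadratic problems with Markov switching, uniform concavity of the criterion is characterized by coupled Riccati equations [13], and under fast switching the averaged problem yields nearly optimal controls [14, 16]. We know of no earlier result that derives exact optimality in a nonlinear problem from concavity on average, or that identifies the holding times for which this is possible.

Let the holding times have finite means and be multiplied by $\varepsilon$. Our results are as follows.

1. Theorem 4.1 is a sufficient maximum principle, valid for each $\varepsilon$, that contains the concave theorem. Suppose that the terminal reward is concave, the maximum of the Hamiltonian is strong, and its failure of concavity has a regular majorant with nonpositive average. Then an extremal is optimal for small $\varepsilon$, provided the curvature $\kappa_i$ in each regime $i$ is below a Hardy constant $\lambda_i^*$.
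2. The constant $\lambda_i^*$ cannot be increased, for any holding time law (Theorem 5.1).
3. In the class of regular problems defined in Section 5, Arrow's condition for the averaged Hamiltonian is sufficient for small $\varepsilon$ if and only if all holding times have rapidly varying tails (Theorem 5.2). In that case a smooth terminal reward also needs to be concave only on average, if the noise is uncontrolled and the holding times have densities.

The main point of the proof is that a competing control profits from a convex regime, up to a small error, only through the displacement it has built up since the last switch. We use the supporting hyperplane form of Arrow's argument (Leitmann and Stalford [9]), Khasminskii's freezing of slow variables [8], and weighted Hardy inequalities (see Muckenhoupt [12]). The averaging error has to be bounded by a small multiple of the squared size of the perturbation. This is what gives optimality rather than near optimality.

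Section 2 introduces the switching process and the Hardy constants, and Section 3 the control problem. Section 4 proves the maximum principle. Section 5 connects it to the holding time distributions, and Section 6 contains the applications.

## 2 Mathematical Preliminaries

The following notation is used throughout.

- $T>0$ is the horizon and $\mathcal X=\{1,\dots,M\}$, $M\ge2$, is the set of regimes.
- $v'$ is the transpose, $|v|$ the Euclidean norm and $\dot\zeta$ the time derivative.
- $0/0=0$ and $\infty\cdot0=0$.

Let $Q_{ij}(y)$ be a semi-Markov kernel with $Q_{ii}=0$ and $Q_{ij}(0)=0$. The stochastic matrix $[Q_{ij}(\infty)]$ is irreducible, with invariant law $\bar\pi$. We assume that the tails $\bar F_i=1-\sum_jQ_{ij}$ have finite integrals $\mu_i$. No density is required.

For $\varepsilon>0$, let $\theta$ be the right-continuous process with a given initial regime, switching times $0=t_0<t_1<\cdots$, states $\theta_n=\theta(t_n)$ and holding times $S_n=t_{n+1}-t_n$, where
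$$P(\theta_{n+1}=j,\ S_n\le\varepsilon y\mid t_0,\theta_0,\dots,t_n,\theta_n)=Q_{\theta_nj}(y).$$
Its age is $Y(t)=t-t_n$ for $t_n\le t<t_{n+1}$. Put
$$w_i(s)=\bar F_i(s/\varepsilon),\qquad \pi_i=\frac{\bar\pi_i\mu_i}{\sum_j\bar\pi_j\mu_j}.$$
Writing $E_l$ for expectation when $\theta(0)=l$, define
$$\rho_1(\varepsilon)=\max_l\sup_{s\le T}\sum_i\Big|E_l\int_0^s(1_{\{\theta(t)=i\}}-\pi_i)\,dt\Big|,\qquad
\rho_2(y)=\max_i\frac{\int_y^\infty\bar F_i}{\int_0^y\bar F_i}.\tag{2.1}$$
Finite means give $\rho_2(y)\to0$ as $y\to\infty$. For $\varepsilon=1$ the sum in (2.1) is at most $2s$, and it is $o(s)$ by the renewal reward theorem. Rescaling time gives $\rho_1(\varepsilon)\to0$ as $\varepsilon\to0$.

Fix $c_1,c_2\in[0,\infty]$ with $c:=\min(c_1,c_2)<\infty$. They will measure the cost of changing the drift and the noise. The *Hardy constant* $\lambda_i(\varepsilon)$ is the largest $\lambda$ such that
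$$\lambda\int_s^Tw_i\zeta^2\,dt\le c_2w_i(s)\zeta(s)^2+c_1\int_s^Tw_i\dot\zeta^2\,dt
\quad\text{for all }s\in[0,T),\ \zeta\in H^1(s,T).\tag{2.2}$$
It is finite because $c<\infty$. Set $\lambda_i^*=\liminf_{\varepsilon\to0}\lambda_i(\varepsilon)$.

A tail $\bar F$ is *rapidly varying* if $\bar F(ay)/\bar F(y)\to0$ as $y\to\infty$ for every $a>1$; see [2].

**Lemma 2.1** *Let $c>0$.*

*(a) $\lambda_i^*=\infty$ if and only if $\bar F_i$ is rapidly varying. In that case, for every $\delta>0$,*
$$\sup_{s\le T}\frac{w_i(s+\delta)}{w_i(s)}\to0\quad\text{as }\varepsilon\to0.\tag{2.3}$$

*(b) Let $\bar F_i(y)=(1+y)^{-\alpha}$ with $\alpha>1$, and let $\mathsf j$ be the first positive zero of the Bessel function $\mathsf J_{(\alpha-1)/2}$. Then*
$$\lambda_i^*=\frac{c_1\mathsf j^2}{T^2}\ \text{ if }c_2=\infty,\qquad
\lambda_i^*=\frac{c_2\,\alpha^{\alpha/(\alpha-1)}}{T}\ \text{ if }c_1=\infty.$$

*Proof* We drop the index $i$.

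(a) Suppose that $\bar F$ is rapidly varying. With $a=1+\delta/(T+\delta)$ and $s\le T$,
$$\frac{w(s+2\delta)}{w(s)}\le\sup_{y\ge\delta/\varepsilon}\frac{\bar F(ay)}{\bar F(y)}.$$
This proves (2.3). It follows that $R:=\sup_{s<T}\big(\int_s^Tw\big)/w(s)\to0$. Integration by parts gives
$$\int_s^Tw\zeta^2\le Rw(s)\zeta(s)^2+2R\int_s^Tw|\zeta\dot\zeta|.$$
Young's inequality then yields $\lambda(\varepsilon)\ge c/\max(2R,4R^2)\to\infty$.

Conversely, suppose that $\bar F(ay_n)\ge d\,\bar F(y_n)>0$ for some $a>1$, $d>0$ and $y_n\to\infty$. Take $\varepsilon_n=T/(ay_n)$ and $s=T/a$. Then $d\,w(s)\le w\le w(s)$ on $[s,T]$. Test (2.2) with $\zeta=1$ if $c_2<\infty$, and with $\zeta=t-s$ otherwise. This shows that $\lambda(\varepsilon_n)$ is bounded.

(b) Here $w(t)$ is proportional to $(\varepsilon+t)^{-\alpha}$. If $c_2=\infty$, only functions with $\zeta(s)=0$ matter, and these may be extended by zero to $[0,s]$. With $\delta=\varepsilon/(T+\varepsilon)$, a change of variable gives
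$$\lambda(\varepsilon)=\frac{c_1}{(T+\varepsilon)^2}\inf_{\zeta(\delta)=0}\frac{\int_\delta^1t^{-\alpha}\dot\zeta^2}{\int_\delta^1t^{-\alpha}\zeta^2}.$$
Let $\phi(t)=t^{n}\mathsf J_{n}(\mathsf jt)$ with $n=(\alpha+1)/2$. Then $\dot\phi=\mathsf jt^n\mathsf J_{n-1}(\mathsf jt)$, so $\phi$ is positive and increasing on $(0,1]$ and $\dot\phi(1)=0$. Also $\frac d{dt}(t^{-\alpha}\dot\phi)=-\mathsf j^2t^{-\alpha}\phi$. Hence
$$\int_\delta^1t^{-\alpha}(\dot\zeta^2-\mathsf j^2\zeta^2)=\int_\delta^1t^{-\alpha}(\dot\zeta-\zeta\dot\phi/\phi)^2\ge0.$$
For $\zeta=\phi-\phi(\delta)$ the quotient tends to $\mathsf j^2$ as $\delta\to0$, by monotone convergence and integration by parts, since $\phi$ is of order $t^{\alpha+1}$ at zero.

If $c_1=\infty$, only constant $\zeta$ matter, and $\lambda(\varepsilon)=c_2/R$. Finally,
$$R\to T\max_{0\le s\le1}\frac{s-s^\alpha}{\alpha-1}=T\alpha^{-\alpha/(\alpha-1)}.\qquad\blacksquare$$

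**Remark 2.1** Exponential, gamma, Weibull, lognormal and bounded holding times have rapidly varying tails. Moments do not decide the matter. The tail equal to $\exp(-2^n)$ on $[2^n,2^{n+1})$, $n\ge0$, has an exponential moment and is not rapidly varying.

## 3 The control problem

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be a Poisson random measure with marks in $\Gamma=\mathbb R^r\setminus\{0\}$, $\sigma$-finite intensity $dt\,\nu(d\gamma)$ and compensated measure $\tilde N$. We take $W,N,\theta$ independent, and $(\mathcal F_t)$ is the usual augmentation of their filtration.

For a predictable control $u$ with values in a Borel subset $\mathcal U$ of a Euclidean space, the state starts from $x_0\in\mathbb R^r$ and solves
$$dX(t)=b\,dt+\sigma\,dW(t)+\int_\Gamma g(\gamma)\,\tilde N(dt,d\gamma).\tag{3.1}$$
The coefficients are evaluated at $(t,X(t-),u(t),\theta(t-))$. We omit left limits in $dt$-integrals. We regard $B=(b,\sigma,g)$ as a function with values in the Hilbert space $\mathbb H=\mathbb R^r\times\mathbb R^{r\times d}\times L^2(\nu;\mathbb R^r)$. The criterion to be maximized is
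$$J(u)=E\Big[\int_0^Tf_1(t,X(t),u(t),\theta(t),Y(t))\,dt+f_2(X(T),\theta(T),Y(T))\Big].\tag{3.2}$$
The following is assumed throughout.

**Assumption (A1)** *The functions $B,f_1,f_2$ are Borel and differentiable in $x$. The function $B$ is Lipschitz in $x$, uniformly in the other variables.*

A control is admissible, written $u\in\mathcal A(T)$, if $E\int_0^T\|B(t,0,u(t),\theta(t))\|^2dt<\infty$ and both terms in (3.2) are absolutely integrable. Then (3.1) has a unique solution, and $E\sup_t|X(t)|^2<\infty$.

For $\mathbf p=(p,q,\eta)\in\mathbb H$, define
$$\mathcal H(t,x,u,i,y,\mathbf p)=f_1+\langle B,\mathbf p\rangle
=f_1+b'p+\operatorname{tr}(\sigma'q)+\int_\Gamma g'\eta\,d\nu.\tag{3.3}$$
The maximized Hamiltonian $\hat{\mathcal H}=\sup_{u\in\mathcal U}\mathcal H$ is universally measurable. The adjoint equation along $(X,u)$ is
$$dp=-\nabla_x\mathcal H\,dt+q\,dW+\int_\Gamma\eta\,\tilde N(dt,d\gamma)+dL,\qquad p(T)=\nabla_xf_2(X(T),\theta(T),Y(T)).\tag{3.4}$$
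Here $L$ is a martingale, null at zero and orthogonal to $W$ and $\tilde N$. It carries the effect of the switches. A solution is required to have a square integrable drift and square integrable martingale terms.

**Lemma 3.1** *If $\nabla_xf_1$ and $\nabla_xf_2$ are square integrable along $(X,u)$, then (3.4) has a unique solution. If they are bounded functions, there is $C$, independent of $u$, $\varepsilon$ and the initial data, such that for all stopping times $\tau\le T$,*
$$|p(\tau)|^2+E\Big[\int_\tau^T(|q|^2+\|\eta\|^2)\,dt+|L(T)-L(\tau)|^2\,\Big|\,\mathcal F_\tau\Big]\le C.$$

*Proof* Replace $\nabla_x\mathcal H$ by a given square integrable process $F$. Conditional expectation and the Kunita–Watanabe decomposition then solve the equation. Itô's formula gives
$$e^{a\tau}|p(\tau)|^2+E\Big[\int_{(\tau,T]}e^{at}\big((a|p|^2+|q|^2+\|\eta\|^2)dt+d[L]\big)\Big|\mathcal F_\tau\Big]
=E\Big[e^{aT}|p(T)|^2+2\int_\tau^Te^{at}p'F\,dt\Big|\mathcal F_\tau\Big].$$
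By (A1), $\nabla_x\mathcal H$ is affine in $\mathbf p$ with a bounded linear part. Applied to differences with $a$ large, the identity shows that the Picard map is a contraction for the norm $(E\int e^{at}\|\mathbf p\|^2dt)^{1/2}$. In the bounded case the solution satisfies $2p'\nabla_x\mathcal H\le a|p|^2+\frac12(|q|^2+\|\eta\|^2)+1$ for large $a$, and the identity gives the estimate. $\blacksquare$

Suppose that $\hat u\in\mathcal A(T)$ has state $\hat X$ and an adjoint solution $\hat{\mathbf p}$. Write $\mathcal H_t(x,u)$ and $\hat{\mathcal H}_t(x)$ for the Hamiltonians evaluated at $\theta(t),Y(t),\hat{\mathbf p}(t)$. We call $\hat u$ an *extremal* if
$$\mathcal H_t(\hat X(t),\hat u(t))=\hat{\mathcal H}_t(\hat X(t))\qquad dt\otimes P\text{-a.e.}$$
The failure of concavity along an extremal is measured by
$$\mathcal E_t(\xi)=\hat{\mathcal H}_t(\hat X(t)+\xi)-\hat{\mathcal H}_t(\hat X(t))-\xi'\nabla_x\mathcal H_t(\hat X(t),\hat u(t)).$$

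For a competitor $u\in\mathcal A(T)$ with state $X$, put $\xi(t)=X(t)-\hat X(t)$. Let $\Delta$ denote the value of a function along $(X,u)$ minus its value along $(\hat X,\hat u)$. Define
$$G(t)=\hat{\mathcal H}_t(X(t))-\mathcal H_t(X(t),u(t))\ge0,\qquad \Psi=\Delta f_2-\xi(T)'\hat p(T),$$
$$\mathcal N=E\int_0^T\|\Delta B\|^2dt,\qquad
\mathcal D=E\int_0^T\big(c_1|\Delta b|^2+c_2(|\Delta\sigma|^2+\|\Delta g\|^2)\big)dt\ \ge\ c\,\mathcal N.$$

**Lemma 3.2** *If $\hat u$ is an extremal and $\hat{\mathcal H}_t$ is finite, then*
$$J(u)-J(\hat u)=E\Big[\int_0^T\big(\mathcal E_t(\xi(t))-G(t)\big)dt+\Psi\Big].\tag{3.5}$$

*Proof* By the product rule,
$$\xi(t)'\hat p(t)-\int_0^t\big(\langle\Delta B,\hat{\mathbf p}\rangle-\xi'\nabla_x\mathcal H_s(\hat X,\hat u)\big)ds$$
is a local martingale. Its supremum is integrable by Cauchy–Schwarz, so it has mean zero. By the maximum condition, the integrand equals $\mathcal E_s(\xi(s))-G(s)-\Delta f_1$. $\blacksquare$

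**Remark 3.1** In [3] the jumps are written against an uncompensated measure of finite intensity. Absorbing the compensator in $b$ gives (3.1). The jump terms of the Hamiltonian printed there differ from those produced by the product rule, and we read that theorem with the standard Hamiltonian (3.3).

## 4 Sufficient Stochastic Maximum principle

Fix a constant $C_0$ and a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$.

A càdlàg adapted process $Z$, with values in a subset $\mathcal Z$ of a Euclidean space, is *slow* if $Z=Z(0)+Z^1+Z^2$, where $Z^1$ has finite variation, $Z^2$ is a martingale, and
$$E\Big[\int_{(\tau,T]}|dZ^1|+|Z^2(T)-Z^2(\tau)|^2\,\Big|\,\mathcal F_\tau\Big]\le C_0\quad\text{for all stopping times }\tau\le T.$$

A *majorant* of size $K\ge0$ with curvatures $\kappa_i\in[0,K]$ is a function $\Phi:\mathcal Z\times\mathcal X\times\mathbb R^r\to\mathbb R$ such that $\Phi(z,i,0)=0$ and
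$$\sum_i\pi_i\Phi(z,i,\xi)\le0,\qquad \Phi(z,i,\xi)\le\kappa_i|\xi|^2,\tag{4.1}$$
$$\begin{aligned}|\Phi(z,i,\xi)-\Phi(z,i,\bar\xi)|&\le K(|\xi|+|\bar\xi|)\,|\xi-\bar\xi|,\\
|\Phi(z,i,\xi)-\Phi(\bar z,i,\xi)|&\le K\omega(|z-\bar z|)\,|\xi|^2.\end{aligned}\tag{4.2}$$
The simplest example is $\Phi=\xi'A_i\xi$, with symmetric matrices satisfying $\sum_i\pi_iA_i\le0$. It needs no slow process. In Section 5 a majorant is built from the Hamiltonian itself.

With the constant $C_1=C_1(T,C_0)$ of Lemma 4.2 below, put
$$e(\varepsilon)=C_1\inf_{0<h\le1}\Big\{\sqrt h+\omega(\sqrt h)+\frac{\rho_1(\varepsilon)}h+\sqrt{\rho_2(h^2/\varepsilon)}\Big\}.$$
Then $e(\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 4.1** (Sufficient maximum principle) *Let $\varepsilon>0$ and let $\hat u$ be an extremal. Suppose that:*

1. *$f_2$ is concave in $x$.*
2. *(Concavity on average) For some slow process $Z$ and majorant $\Phi$, we have $\mathcal E_t(\xi)\le\Phi(Z(t),\theta(t),\xi)$ for all $\xi$, $dt\otimes P$-a.e.*
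3. *(Strong maximum) $E\int_0^TG(t)\,dt\ge\mathcal D$ for every $u\in\mathcal A(T)$.*

*If there is $a\in[0,1]$ such that*
$$\kappa_i\le a\lambda_i(\varepsilon)\ \text{ for all }i,\qquad Ke(\varepsilon)\le(1-a)c,\tag{4.3}$$
*then $\hat u$ is optimal.*

*In particular, let $c>0$ and $\kappa_i<\lambda_i^*$ for all $i$. Then conditions 1–3 imply optimality whenever $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the kernel and on $T,C_0,\omega,K,(\kappa_i),c_1,c_2$.*

**Remark 4.1** The theorem of [3] is the case $K=c_1=c_2=0$. Indeed, let $\hat{\mathcal H}_t$ be finite and concave. It lies above the differentiable function $\mathcal H_t(\cdot,\hat u(t))$ and touches it at $\hat X(t)$. Its supergradient there is therefore $\nabla_x\mathcal H_t(\hat X(t),\hat u(t))$, so $\mathcal E_t\le0$. We may take $\Phi=0$, and condition 3 and (4.3) hold for every $\varepsilon$.

In this case only (3.5) is used. The means, the initial age and the choice of filtration then play no role. Square integrability of the adjoint may also be replaced, as in [3], by any conditions that make the local martingale in Lemma 3.2 a martingale.

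The proof rests on two lemmas. Split the displacement at the last switch:
$$\xi^{\rm old}(t)=\xi(t-Y(t)),\qquad \xi^{\rm new}(t)=\xi(t)-\xi^{\rm old}(t).$$

**Lemma 4.2** *There is $C_1=C_1(T,C_0)$ such that, for every slow process and every majorant,*
$$E\int_0^T\Phi(Z(t),\theta(t),\xi(t))\,dt\le E\int_0^T\kappa_{\theta(t)}|\xi^{\rm new}(t)|^2dt+Ke(\varepsilon)\,\mathcal N.$$

*Proof* In this proof $C$ depends only on $T$ and $C_0$. Stop $\xi$ and $Z$ at $T$, and let $\xi^*=\sup_t|\xi(t)|$. Doob's inequality gives $E(\xi^*)^2\le(2T+8)\mathcal N$.

Fix $h\in(0,1]$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first switching time not earlier than $\tau_j+h$. Put
$$I_j=[\tau_j,\tau_j+h)\cap[0,T],\qquad O=[0,T]\setminus\bigcup_jI_j.$$
Since $\tau_j\ge jh$, only the indices $j\le T/h$ matter.

*Step 1: freezing $\xi$ on $I_j$.* For $s\le h$, Cauchy–Schwarz and the Itô isometry give
$$E|\xi(\tau_j+s)-\xi(\tau_j)|^2\le2E\int_{I_j}\|\Delta B\|^2dt.$$
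Hence $E\sum_j\int_{I_j}|\xi(t)-\xi(\tau_j)|^2dt\le2h\mathcal N$. By (4.2), replacing $\xi(t)$ by $\xi(\tau_j)$ on each $I_j$ changes the expected integral by at most
$$2K\big(TE(\xi^*)^2\big)^{1/2}(2h\mathcal N)^{1/2}\le CK\sqrt h\,\mathcal N.$$

*Step 2: freezing $Z$ on $I_j$.* Replacing $Z(t)$ by $Z(\tau_j)$ costs at most $KE\sum_j|\xi(\tau_j)|^2d_j$, where $d_j=\int_{I_j}\omega(|Z(t)-Z(\tau_j)|)\,dt$. Concavity and monotonicity give $\omega(x)\le\omega(\sqrt h)(1+x/\sqrt h)$. Thus
$$d_j\le\omega(\sqrt h)\int_{I_j}\Big(2+\frac{|Z^1(t)-Z^1(\tau_j)|}{\sqrt h}+\frac{|Z^2(t)-Z^2(\tau_j)|^2}{h}\Big)dt.$$
The intervals are disjoint and have length at most $h$. Slowness and the orthogonality of martingale increments therefore give, for every $l$,
$$E\Big[\sum_{j\ge l}d_j\,\Big|\,\mathcal F_{\tau_l}\Big]\le(2T+2C_0)\,\omega(\sqrt h).$$
Let $V_l=\max_{j\le l}|\xi(\tau_j)|^2$ and $V_{-1}=0$. Then
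$$E\sum_j|\xi(\tau_j)|^2d_j\le E\sum_l(V_l-V_{l-1})\sum_{j\ge l}d_j\le C\omega(\sqrt h)\,\mathcal N.$$

*Step 3: averaging on $I_j$.* Given $\mathcal F_{\tau_j}$, the process $\theta(\tau_j+\cdot)$ is semi-Markov and starts with age zero. The length of $I_j$ is $\mathcal F_{\tau_j}$-measurable. From (2.1), (4.1) and $|\Phi|\le K|\xi|^2$ we get
$$E\Big[\int_{I_j}\Phi(Z(\tau_j),\theta(t),\xi(\tau_j))\,dt\,\Big|\,\mathcal F_{\tau_j}\Big]\le K\rho_1(\varepsilon)|\xi(\tau_j)|^2.$$
The sum over $j$ has expectation at most $CK\rho_1(\varepsilon)\mathcal N/h$.

*Step 4: the set $O$.* Here we use
$$\Phi(Z,\theta,\xi)\le\kappa_\theta|\xi|^2\le\kappa_\theta|\xi^{\rm new}|^2+3K\xi^*|\xi^{\rm old}|.\tag{4.4}$$
The set $O$ consists of at most $T/h$ intervals, none containing a switching time. On each of them $Y$ increases at unit rate. So $O\cap\{Y\le h^2\}$ has measure at most $hT$.

For the remaining times, condition on $\mathcal F_{t_n}$ and use the definition of $\rho_2$:
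$$\begin{aligned}E\int_0^T1_{\{Y>h^2\}}|\xi^{\rm old}|^2dt
&\le E\sum_{n:\,t_n<T}|\xi(t_n)|^2(S_n-h^2)^+\\
&\le\rho_2(h^2/\varepsilon)\,E\sum_{n:\,t_n<T}|\xi(t_n)|^2(S_n\wedge h^2)\\
&\le\rho_2(h^2/\varepsilon)\,(T+1)\,E(\xi^*)^2.\end{aligned}$$
Consequently $E\int_O|\xi^{\rm old}|^2dt\le C(h+\rho_2(h^2/\varepsilon))\mathcal N$. By Cauchy–Schwarz, the last term of (4.4) contributes at most $CK\big(\sqrt h+\sqrt{\rho_2(h^2/\varepsilon)}\big)\mathcal N$.

Add the four estimates and take the infimum over $h$. $\blacksquare$

**Lemma 4.3** $\displaystyle E\int_0^T\lambda_{\theta(t)}(\varepsilon)\,|\xi^{\rm new}(t)|^2dt\le\mathcal D.$

*Proof* We may assume $\mathcal D<\infty$. It suffices to compare the contributions of each sojourn $(t_n,t_{n+1}]$ to the two sides.

On this interval, a predictable process agrees with a process that depends only on the history $(t_j,\theta_j)_{j\le n}$ and, predictably, on $(W,N)$. This is clear for the generators of the predictable $\sigma$-field and follows in general by a monotone class argument. Choose such a version of $\Delta B$, and set it to zero after time $T$. The two versions have the same stochastic integrals during the sojourn, because $W$ and $\tilde N$ remain martingales when the whole path of $\theta$ is added to $\mathcal F_0$.

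Condition on a history with $t_n<T$ and $\theta_n=i$, and measure time from $t_n$. Let $\mathcal G_s$ be generated by $(W,N)$ up to time $t_n+s$. The chosen version defines a $(\mathcal G_s)$-adapted process
$$\zeta(s)=\int_0^sA(v)\,dv+m(s),$$
where $m$ is the martingale part. Write $\int_0^s\beta\,dv$ for the trace of its predictable bracket. The process $\zeta$ is independent of $S_n$, and it equals $\xi^{\rm new}(t_n+s)$ for $s<S_n\wedge(T-t_n)$. Since $P(S_n>s)=w_i(s)$, it is enough to prove
$$\lambda_i(\varepsilon)\int_0^Tw_i\,E|\zeta|^2ds\le\int_0^Tw_i\,E\big[c_1|A|^2+c_2\beta\big]ds.\tag{4.5}$$
Because $\mathcal N<\infty$, the integrands are square integrable up to any time $s'$ with $w_i(s')>0$, for almost every history. By Fatou's lemma we may set them to zero after such a time.

Take a dyadic partition $0=s_0<\dots<s_k=T$. Define the mutually orthogonal projections
$$\Pi_0=E[\,\cdot\,|\mathcal G_0],\qquad \Pi_j=E[\,\cdot\,|\mathcal G_{s_j}]-E[\,\cdot\,|\mathcal G_{s_{j-1}}].$$
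For $j<k$, put
$$\zeta_j(s)=1_{\{s\ge s_j\}}\Big(\Pi_jm(T)+\int_{s_j}^s\Pi_jA(v)\,dv\Big).$$
Apply (2.2) on $[s_j,T]$ to each coordinate of each path of $\zeta_j$. Take expectations and sum over $j$. Orthogonality gives
$$\lambda_i(\varepsilon)\int_0^Tw_i\,E\Big|\sum_j\zeta_j\Big|^2ds\le c_2\sum_{j\ge1}w_i(s_j)\int_{s_{j-1}}^{s_j}E\beta\,ds+c_1\int_0^Tw_i\,E|A|^2ds.$$
As $w_i$ is nonincreasing, this is at most the right side of (4.5).

Let $\underline s$ be the last partition point not exceeding $s$. For $s<T$,
$$\sum_j\zeta_j(s)=m(\underline s)+\int_0^sE[A(v)\,|\,\mathcal G_{\underline v}]\,dv.$$
This tends to $\zeta(s)$ in $L^2$ as the mesh tends to zero, since $m$ is $L^2$-continuous and $A$ is predictable. Fatou's lemma gives (4.5). $\blacksquare$

*Proof of Theorem 4.1* Condition 2 makes $\hat{\mathcal H}_t$ finite. By (3.5),
$$J(u)-J(\hat u)\le E\int_0^T\Phi(Z,\theta,\xi)\,dt-E\int_0^TG\,dt+E\Psi.$$
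In particular $E\int_0^TG\,dt$ is finite, and so is $\mathcal D$ by condition 3. If $\kappa_i\le a\lambda_i(\varepsilon)$ for all $i$, the two lemmas bound the first term by $a\mathcal D+Ke(\varepsilon)\mathcal N$. Using condition 3 and $\mathcal D\ge c\mathcal N$, we obtain
$$J(u)-J(\hat u)\le E\Psi-\big((1-a)c-Ke(\varepsilon)\big)\mathcal N.\tag{4.6}$$
Condition 1 gives $\Psi\le0$, so (4.3) implies optimality.

If $\kappa_i<\lambda_i^*$ for all $i$, choose $a\in(0,1)$ with $\kappa_i<a\lambda_i^*$ for all $i$. When $c>0$, both parts of (4.3) then hold for small $\varepsilon$. $\blacksquare$

## 5 Connection to the holding time distributions

We first show that the threshold in Theorem 4.1 is sharp for every kernel.

**Theorem 5.1** *Let $c>0$, $l\in\mathcal X$ and $\lambda_l^*<\kappa<\infty$. There is a scalar problem, with data independent of $\varepsilon$, and a control $\hat u$ with the following properties. For every $\varepsilon$ it is an extremal satisfying conditions 1–3 with one fixed majorant, for which $\kappa_l=\kappa$ and $\kappa_i=0$ for $i\ne l$. Yet it fails to be optimal for arbitrarily small values of $\varepsilon$.*

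*Proof* Put $k_l=\kappa$ and $k_i=-\kappa\pi_l/(1-\pi_l)$ for $i\ne l$, so that $\sum_i\pi_ik_i=0$. Let $\phi(x)=x^2/(1+x^2)$, $\mathcal U=[-1,1]^2$, $x_0=0$, $\theta(0)=l$, and
$$dX=c_1^{-1/2}u_1\,dt+c_2^{-1/2}u_2\,dW,\qquad f_1=k_i\phi(x)-|u|^2,\qquad f_2=0.\tag{5.1}$$
The control $\hat u=0$ has zero state, zero adjoint and zero reward. It is an extremal, with $G=|u|^2$ and $\mathcal E_t(\xi)=k_{\theta(t)}\phi(\xi)$. Conditions 1–3 hold with $\Phi=k_i\phi(\xi)$ and $K=\max_i|k_i|$.

Consider the continuous quadratic form
$$J_0(u)=E\int_0^T(k_{\theta}X^2-|u|^2)\,dt$$
on all square integrable predictable $\mathbb R^2$-valued controls. It suffices to find $u$ with $J_0(u)>0$. Indeed, $u$ may then be taken bounded, $\delta u$ is admissible for small $\delta$, and $J(\delta u)/\delta^2\to J_0(u)$ by dominated convergence.

Let $v$ be a square integrable control depending only on $W$, with state $V$. Take $u=v1_{\{t\le t_1\}}$, so that $X(t)=V(t\wedge t_1)$. By regeneration at $t_1$, the period after $t_1$ contributes at least $-K\rho_1(\varepsilon)EX(T)^2$ to $J_0(u)$. Also $EX(T)^2\le2(T+1)c^{-1}E\int_0^T|u|^2dt$. With $C=2K(T+1)/c$ we get
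$$J_0(u)\ge\kappa\int_0^Tw_l\,EV^2\,dt-(1+C\rho_1(\varepsilon))\int_0^Tw_l\,E|v|^2dt.\tag{5.2}$$

There are arbitrarily small $\varepsilon$ with $(1+C\rho_1(\varepsilon))\lambda_l(\varepsilon)<\kappa$. For such an $\varepsilon$, choose $s$ and $\zeta$ that violate (2.2) with $\lambda=\kappa/(1+C\rho_1(\varepsilon))$. For small $\delta$, let $\Xi=(W(s+\delta)-W(s))/\sqrt\delta$ and
$$v_2=\sqrt{c_2/\delta}\;\zeta(s)\,1_{(s,s+\delta]},\qquad v_1=\sqrt{c_1}\;\Xi\,\dot\zeta\,1_{(s+\delta,T]}.$$
If $c_2=\infty$, the violation forces $\zeta(s)=0$, and we set $v_2=0$. If $c_1=\infty$, we may take $\zeta$ constant, and we set $v_1=0$.

For $t\ge s+\delta$ we have $V(t)=\Xi\,(\zeta(t)+\zeta(s)-\zeta(s+\delta))$. Since $w_l$ is right-continuous, the two integrals in (5.2) converge as $\delta\to0$ to
$$\int_s^Tw_l\zeta^2\quad\text{and}\quad c_2w_l(s)\zeta(s)^2+c_1\int_s^Tw_l\dot\zeta^2.$$
Hence $J_0(u)>0$ for small $\delta$. $\blacksquare$

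For the Pareto law of Lemma 2.1 and $c_2=\infty$, the critical horizon for a regime of curvature $\kappa$ is therefore $\mathsf j\sqrt{c_1/\kappa}$. When $\alpha=2$, $\mathsf j$ is the first positive zero of the sine function.

**Remark 5.1** The strong maximum cannot be dropped, even for Markov chains. Take $dX=u\,dt$, $|u|\le1$ and $f_1=k_i\phi(x)$, with the other data as above and any $\kappa>0$. Then $\hat u=0$ is an extremal satisfying conditions 1 and 2. For every $\varepsilon$, the control $1_{(0,\delta]}-1_{(\delta,2\delta]}$ has positive reward when $\delta$ is small.

We now give conditions on the data under which the hypotheses of Theorem 4.1 need not be checked separately. A problem is *regular* if it satisfies the following.

**Assumption (A2)**

*(i) $\|B\|\le C(1+|x|)$. The rewards $f_1,f_2$ do not depend on $y$ and have bounded gradients in $x$.*

*(ii) $\hat{\mathcal H}(t,x,i,\mathbf p)$ is finite and differentiable in $\mathbf p$. The gradient $\nabla_{\mathbf p}\hat{\mathcal H}$ is Lipschitz in $(x,\mathbf p)$, uniformly in $(t,i)$.*

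*(iii) $\hat{\mathcal H}$ is $C^2$ in $x$. On each set $\{|p|\le R\}$, the Hessian $D_x^2\hat{\mathcal H}$ is bounded, is uniformly continuous in $(t,x,p)$, and tends to zero as $|x|\to\infty$, in each case uniformly in the remaining variables.*

Let $\mathcal P$ be the set of $p\in\mathbb R^r$ for which the averaged Hamiltonian
$$x\mapsto\sum_i\pi_i\,\hat{\mathcal H}(t,x,i,p,q_i,\eta_i)$$
is concave for all $t$ and all $(q_i,\eta_i)_{i\in\mathcal X}$.

**Theorem 5.2** *The following are equivalent.*

*(a) Every $\bar F_i$ is rapidly varying.*

*(b) For every regular problem with $f_2$ concave in $x$, there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and any initial state and regime, every extremal whose adjoint $\hat p$ takes values in $\mathcal P$ is optimal.*

*Suppose moreover that (a) holds and the holding times have densities. For regular problems in which $\sigma$ and $g$ do not depend on $u$, the concavity of $f_2$ in (b) may be replaced by the following: each $f_2(\cdot,i)$ is $C^2$ with Hessian vanishing at infinity, and $\sum_i\pi_if_2(\cdot,i)$ is concave.*

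*Proof* Suppose that some $\bar F_l$ is not rapidly varying. Take $c_1=1$ and $c_2=\infty$. Lemma 2.1 gives $\lambda_l^*<\infty$. The problem (5.1) is regular and has $\mathcal P=\mathbb R$, so Theorem 5.1 shows that (b) fails.

Now assume (a), and let $\hat u$ be an extremal as in (b). All constants below are independent of $\hat u$, $\varepsilon$ and the initial data.

*Strong maximum.* Let $\ell>0$ be a Lipschitz constant in (ii). Suppress $t$ and $\theta(t)$, and put $\hat B(x)=\nabla_{\mathbf p}\hat{\mathcal H}(x,\hat{\mathbf p})$. For every $\mathbf v\in\mathbb H$,
$$\mathcal H(x,u,\hat{\mathbf p})+\langle B(x,u),\mathbf v\rangle\le\hat{\mathcal H}(x,\hat{\mathbf p}+\mathbf v)\le\hat{\mathcal H}(x,\hat{\mathbf p})+\langle\hat B(x),\mathbf v\rangle+\tfrac\ell2\|\mathbf v\|^2.$$
Optimizing in $\mathbf v$ gives $\|B(X,u)-\hat B(X)\|^2\le2\ell G$, and likewise $B(\hat X,\hat u)=\hat B(\hat X)$. Hence
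$$\|\Delta B\|^2\le4\ell G+2\ell^2|\xi|^2.$$
Since $E|\xi(t)|^2\le2(T+1)E\int_0^t\|\Delta B\|^2ds$, Gronwall's lemma yields $\mathcal N\le CE\int_0^TG\,dt$. So condition 3 holds with $c_1=c_2=c=1/C$.

*The slow process.* Let $\chi(x)=x/\sqrt{1+|x|^2}$ and $Z=(t,\chi(\hat X),\hat p)$. By Lemma 3.1, $\hat p$ is bounded by a constant $R$ and is slow.

For $k=1,2$ we have $|D^k\chi(x)|\le C(1+|x|)^{-k}$. Treating $|g|\le(1+|x|)/2$ and its complement separately, we get
$$|\chi(x+g)-\chi(x)|\le\frac{C|g|}{1+|x|},\qquad|\chi(x+g)-\chi(x)-D\chi(x)g|\le\frac{C|g|^2}{(1+|x|)^2}.$$
By Itô's formula and (i), $\chi(\hat X)$ has a bounded drift and a bounded bracket density. Thus $Z$ is slow.

*The majorant.* For $z=(t,\chi(x),p)$ with $p\in\mathcal P$ and $|p|\le R$, define
$$\Phi(z,i,\xi)=\sup_{q,\eta}\int_0^1(1-s)\,\xi'D_x^2\hat{\mathcal H}(t,x+s\xi,i,p,q,\eta)\,\xi\,ds.$$
The integral is the first order Taylor remainder of $\hat{\mathcal H}$ at $x$. The functions $\hat{\mathcal H}_t$ and $\mathcal H_t(\cdot,\hat u)$ touch at $\hat X$, so their gradients agree there and $\mathcal E_t\le\Phi(Z,\theta,\cdot)$.

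The definition of $\mathcal P$ gives $\sum_i\pi_i\Phi\le0$. A bound $K>0$ for the Hessian gives the rest of (4.1), with $\kappa_i=K$, and the first line of (4.2).

For the second line, let $|x|>R'$. The set of $s\in[0,1]$ with $|x+s\xi|\le R'$ has measure at most $2R'/(|x|-R')$. By (iii), $\Phi/|\xi|^2$ therefore tends to zero as $|x|\to\infty$, uniformly in $\xi\ne0$ and the other variables. It is also uniformly continuous in $(t,x,p)$, uniformly in $\xi$. Hence it is bounded and uniformly continuous in $z$, uniformly in $\xi$. Its modulus of continuity lies below a concave one, which gives $\omega$.

By Lemma 2.1, every $\lambda_i^*$ is infinite. Taking $a=1/4$ in (4.6), which did not use condition 1, gives for small $\varepsilon$
$$J(u)-J(\hat u)\le E\Psi-\tfrac c2\,\mathcal N.\tag{5.3}$$
This proves (b).

*The averaged terminal reward.* Under the additional hypotheses, $\Psi=\Phi_2(\chi(\hat X(T)),\theta(T),\xi(T))$, where $\Phi_2$ is the first order Taylor remainder of $f_2$. By the preceding argument $\Phi_2$ is a majorant, after enlarging $K$ and $\omega$.

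Fix $0<h<\min(1,T)$ and put $s=T-h$. The noise is uncontrolled, so $|\Delta\sigma|+\|\Delta g\|\le C|\xi|$ and
$$E|\xi(T)-\xi(s)|^2\le Ch\mathcal N.$$
Jensen's inequality gives
$$E\big[\omega(|\chi(\hat X(T))-\chi(\hat X(s))|)\,\big|\,\mathcal F_s\big]\le\omega(C\sqrt h).$$
Freezing first $\xi$ and then $\chi(\hat X)$ at time $s$, we find
$$E\Psi\le C\Big(\sqrt h+\omega(C\sqrt h)+\sum_i\big\|P(\theta(T)=i\,|\,\mathcal F_s)-\pi_i\big\|_\infty\Big)\mathcal N.$$

The sum tends to zero with $\varepsilon$. Indeed, by (2.3) the conditional probability of no switch in $(s,s+h/2]$ tends to zero uniformly. After such a switch, the process starts afresh and runs for at least $h/(2\varepsilon)$ units of unscaled time. Its return times to a regime have a density and a finite mean. A right-continuous regenerative process with such cycles converges in law to its time average [1, Theorem VI.1.2], which here is $\pi$.

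Choosing first $h$ and then $\varepsilon_0$ gives $E\Psi\le c\mathcal N/2$, and (5.3) completes the proof. $\blacksquare$

## 6 Applications

In both examples the state and $W$ are one dimensional, and $g_i\in L^2(\nu)$.

**Quadratic loss minimization with a nonconcave running reward.** An investor holds the amount $u$, restricted to a closed interval, in a risky asset. Discounted wealth follows
$$dX=u\Big(b_{\theta}\,dt+\sigma_{\theta}\,dW+\int_\Gamma g_{\theta}(\gamma)\,\tilde N(dt,d\gamma)\Big),\qquad\sigma_i\ne0.$$
For a target $\bar x$ and a position cost $\ell>0$, the investor maximizes
$$E\Big[\int_0^T\big(\varphi(X,\theta)-\ell u^2\big)dt-(X(T)-\bar x)^2\Big].$$
The running reward $\varphi$, for instance a performance fee, is $C^2$ in $x$ with a bounded second derivative. We assume $\varphi_{xx}(\cdot,i)\le2k_i$ and $\sum_i\pi_ik_i\le0$. Thus $\varphi$ may be strictly convex in some regimes, and Arrow's condition then fails.

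The Hamiltonian is $\varphi(x,i)$ plus a concave quadratic in $u$ that does not involve $x$. Hence $\mathcal E_t(\xi)\le k_{\theta(t)}\xi^2$ and $G\ge\ell(u-\hat u)^2$. Conditions 1–3 hold with $\Phi=k_i\xi^2$ and
$$c_1=\frac{\ell}{2\max_ib_i^2},\qquad c_2=\frac{\ell}{2\max_i(\sigma_i^2+\|g_i\|^2)}.$$
If $k_i^+<\lambda_i^*$ for all $i$, Theorem 4.1 shows that every extremal is optimal for small $\varepsilon$. For rapidly varying tails, and in particular for Markov chains, this places no restriction on the size of the $k_i$.

**Consumption with a convex-concave technology.** Let capital follow
$$dX=(\psi(X,\theta)-u)\,dt+\sigma_\theta\,dW+\int_\Gamma g_\theta(\gamma)\,\tilde N(dt,d\gamma),\qquad u\in[0,1],$$
where the noise may vanish. Take $f_1=u-u^2/2$, and let $f_2(x)$ be differentiable, concave, nondecreasing and Lipschitz. Each production function $\psi(\cdot,i)$ is Lipschitz and $C^2$, with $\psi_{xx}\to0$ at infinity. We require only the average $\sum_i\pi_i\psi(\cdot,i)$ to be concave, so individual regimes may have increasing returns.

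Here
$$\hat{\mathcal H}=\psi(x,i)\,p+\max_{0\le u\le1}\big((1-p)u-u^2/2\big)+\sigma_iq+\int_\Gamma g_i\eta\,d\nu.$$
The problem is regular and $[0,\infty)\subset\mathcal P$. The adjoint of every extremal is nonnegative, because
$$\hat p(t)=E\Big[\exp\Big(\int_t^T\psi_x(\hat X,\theta)\,ds\Big)\,\partial_xf_2(\hat X(T))\,\Big|\,\mathcal F_t\Big].$$
By Theorem 5.2, if the holding times have rapidly varying tails and $\varepsilon$ is small, every extremal is optimal from every initial capital. Arrow's condition, by contrast, fails whenever $\hat p(t)>0$ and the current technology is not concave.

## References

[1] Asmussen, S. 2003. *Applied Probability and Queues*, Second Edition, Springer, New York.

[2] Bingham, N.H., Goldie, C.M., and Teugels, J.L. 1987. *Regular Variation*, Cambridge University Press.

[3] Deshpande, A. 2014. Sufficient stochastic maximum principle for the optimal control of semi-Markov modulated jump-diffusion with application to financial optimization. arXiv:1407.3256.

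[4] Ding, K., Li, X., Lv, S., and Zhang, X. 2025. An infinite horizon sufficient stochastic maximum principle for regime switching diffusions and applications. arXiv:2506.11523.

[5] Dong, H., Song, Y., and Tang, C. 2026. A necessary stochastic maximum principle for coupled forward-backward stochastic differential equations with semi-Markovian switching. arXiv:2612.23616.

[6] Donnelly, C. 2011. Sufficient stochastic maximum principle in a regime-switching diffusion model. *Appl. Math. Optim.* 64(2): 155–169.

[7] Framstad, N.C., Øksendal, B., and Sulem, A. 2004. Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance. *J. Optim. Theory Appl.* 121(1): 77–98.

[8] Khasminskii, R.Z. 1968. On the principle of averaging the Itô's stochastic differential equations. *Kybernetika* 4: 260–279.

[9] Leitmann, G., and Stalford, H. 1971. A sufficiency theorem for optimal control. *J. Optim. Theory Appl.* 8: 169–174.

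[10] Li, Y., and Zheng, H. 2012. Weak necessary and sufficient stochastic maximum principle for Markovian regime-switching diffusion models. arXiv:1210.0371.

[11] Ma, X., Meng, Q., and Tang, S. 2026. New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach. arXiv:2612.33013.

[12] Muckenhoupt, B. 1972. Hardy's inequality with weights. *Studia Math.* 44: 31–38.

[13] Wu, F., Li, X., Xiong, J., and Zhang, X. 2026. Stochastic linear-quadratic control problem for regime-switching jump-diffusion system and its application to finance. arXiv:2609.27589.

[14] Yin, G., and Yong, J. 2002. A weak convergence approach to hybrid LQG problems with infinite control weights. *J. Appl. Math. Stochastic Anal.* 15(1): 1–21.

[15] Zeidan, V. 1983. Sufficient conditions for the generalized problem of Bolza. *Trans. Amer. Math. Soc.* 275(2): 561–586.

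[16] Zhang, Q., and Yin, G. 1999. On nearly optimal controls of hybrid LQG problems. *IEEE Trans. Automat. Control* 44: 2271–2282.

[17] Zhang, X., Elliott, R.J., and Siu, T.K. 2012. A stochastic maximum principle for a Markov regime-switching jump-diffusion model and its application to finance. *SIAM J. Control Optim.* 50(2): 964–990.
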